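\documentclass[12pt]{article}
\usepackage[a4paper,margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Exact Large Deviation Rates for the Maximum of a Random Assignment Process in the Gumbel Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the maximal assignment in an $n\times m$ matrix, $m\ge n$, whose i.i.d.\ entries belong to the Gumbel domain of attraction, as $n\to\infty$ and $n/m\to\theta\in[0,1]$. We find the logarithmic asymptotics of lower deviations explicitly, and describe upper deviations, up to an arbitrarily small change of level, by a variational formula. This gives a necessary and sufficient condition for a large deviation principle with an explicit rate function depending only on $\theta$. The condition holds for Gaussian entries and for all right tails of exponential type. Nothing is assumed about the left tail. When the negative part of an entry is integrable, we also obtain the second term of the expected maximum.
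\end{abstract}

\section{Introduction}

For an $n\times m$ matrix $A$ with $m\ge n$, put
\[
\M(A)=\max_\pi\sum_{i=1}^n A_{i,\pi(i)},
\]
where $\pi$ runs over the injections from $[n]=\{1,\dots,n\}$ to $[m]$, called \emph{assignments}. We write $\M_{n,m}$ for this maximum when the entries are independent copies of a random variable $X$. The \emph{upper quantile function} of $X$ is $g(p)=\inf\{r:\Prob(X\ge r)<p\}$.

Most work on random assignments deals with the minimum for nonnegative costs. For square matrices of standard exponential costs, Aldous~\cite{Al01} proved that the expected minimum tends to $\pi^2/6$, as M\'ezard and Parisi had predicted. Recently W\"astlund~\cite{W26} gave a recursion for its moment generating function, and Mordant~\cite{M26} proved a central limit theorem for uniform costs. Large deviations in the related matching problem were computed by the non-rigorous replica method in~\cite{MPS19}.

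The maximum for unbounded entries behaves differently. Mordant and Segers~\cite{MS21} found its first-order asymptotics in the Gaussian case. Lifshits and Tadevosian~\cite{LT22} proved that $\E\M_{n,n}\sim ng(1/n)$ if $\E X^-<\infty$ and $g$ is slowly varying and unbounded at zero. Moskalenko~\cite{Mo25} extended this to rectangular matrices, added a law of large numbers, and gave exponential bounds for deviations. These bounds are our starting point.

The law of $X$ is in the \emph{Gumbel domain of attraction} if, for some positive function $a$,
\begin{equation}\label{eq:G}
\lim_{u\to\infty}\frac{g(1/(uv))-g(1/u)}{a(u)}=\log v\qquad\text{for all }v>0;
\end{equation}
see \cite[Theorem 1.1.6]{HF06}. We set
\[
b_m=g(1/m),\qquad a_m=a(m),\qquad Z_n=\frac{\M_{n,m}-nb_m}{na_m}.
\]
The right tail is \emph{of exponential type} if moreover $a_m\to c\in(0,\infty)$. Let $\gamma$ be Euler's constant and $I_0(r)=\sup_{t<1}\{tr-\log\Gamma(1-t)\}$. For square matrices and $c=1$, the bounds read as follows.

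\begin{theorem}[{\cite[Theorem 4]{Mo25}}]\label{th:old}
Let $m=n$ and $\E X^-<\infty$, and let the right tail be of exponential type with $c=1$. For $r>\gamma$, the limit points of $-\frac1n\log\Prob(Z_n\ge r)$ lie in $[I_0(r),I_0(r+1)]$. For $r<\gamma-1$, those of $-\frac1n\log\Prob(Z_n\le r)$ lie in $[I_0(r+1),I_0(r)]$.
\end{theorem}

The two ends of each interval come from the sum of the row maxima and from the greedy algorithm. A gap between them remains whenever $n/m$ stays away from zero, and it hides even the limit of $Z_n$. We close this gap.

Throughout, $n\to\infty$, $m=m(n)\ge n$ and $n/m\to\theta\in[0,1]$. For $t<1$ define
\begin{gather*}
F_\theta(t,x)=\int_0^x y^{-t}e^{-\theta y}\,dy,\qquad
\Psi_\theta(t)=\sup_{x>0}\{\log F_\theta(t,x)-(1-\theta)x\},\\
\Lambda_\theta(t)=\log\Gamma(1-t)+t\log(1-t)-t+\Psi_\theta(t)-\Psi_\theta(0).
\end{gather*}
The rate function is $I_\theta(r)=\sup_{t<1}\{tr-\Lambda_\theta(t)\}$. Its zero turns out to be
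\begin{equation}\label{eq:mu}
\mu_\theta=\gamma-1-\int_0^1\log\Bigl(\frac{-\log(1-\theta u)}{\theta}\Bigr)du,
\end{equation}
where the fraction is read as $u$ if $\theta=0$. In particular,
\[
\Lambda_0(t)=\log\Gamma(1-t),\quad \mu_0=\gamma;\qquad
\Lambda_1(t)=2\log\Gamma(1-t)+t\log(1-t)-t,\quad \mu_1=2\gamma-1.
\]

Our main result, Theorem~\ref{th:main}, assumes only \eqref{eq:G}. It shows that lower deviations of $Z_n$ have rate $I_\theta$, and that upper deviations are governed by a competition between $I_\theta$ and the cost of exceptionally large entries. Theorem~\ref{th:ldp} determines exactly when, under \eqref{eq:G}, the large deviation principle holds with rate $I_\theta$. It holds for every tail of exponential type, so both intervals in Theorem~\ref{th:old} are replaced by the single value $I_1(r)$, and the assumption $\E X^-<\infty$ is not needed. It also holds for Gaussian entries, which Theorem~\ref{th:old} does not cover. Theorem~\ref{th:mean} gives the second term of $\E\M_{n,m}$ under \eqref{eq:G} and $\E X^-<\infty$.

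We first solve the case of Gumbel entries exactly (Theorem~\ref{th:gumbel}) and then compare the general case with it. The exact solution uses dual variables and a shortest-path forest as coordinates. Mordant~\cite[Section 2]{M26} used this change of variables for square matrices with uniform costs; for Gumbel entries the resulting integral can be evaluated. The competition between a collective deviation and a big jump is familiar for sums of independent variables, see~\cite{BKLP} and its references. The value $\mu_0-\mu_1=1-\gamma$ is in line with the non-rigorous large-dimension expansion of the cavity solution in~\cite{BM97}.

\section{Gumbel matrices}

Let $G$ be an $n\times m$ matrix of independent variables with distribution function $\exp(-e^{-x})$, and let $W_{ij}=G_{ij}-\log m$.

\begin{theorem}\label{th:gumbel}
\begin{enumerate}
\item Let $\xi$ be standard exponential, with $\xi/0=\infty$. For all $m\ge n$ and $t<1$,
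\begin{equation}\label{eq:exact}
\E e^{t\M(G)}=\frac{m!}{(m-n)!}\,\frac{\Gamma(2-t)^n}{\Gamma(n+1-nt)}\,
\E F_1\Bigl(t,\frac{\xi}{m-n}\Bigr)^n.
\end{equation}
\item If $n/m\to\theta$, then $\frac1n\log\E e^{t\M(W)}\to\Lambda_\theta(t)$ for $t<1$, and $\M(W)/n$ satisfies the large deviation principle with speed $n$ and rate function $I_\theta$. This function is finite and differentiable, $I_\theta(\mu_\theta)=I_\theta'(\mu_\theta)=0$, and $I_\theta'$ is an increasing bijection from $\R$ onto $(-\infty,1)$.
\end{enumerate}
\end{theorem}

We need a weighted form of Cayley's formula.

\begin{lemma}[Forest volume formula \cite{P02}]\label{lm:forest}
Let $D$ be a nonempty subset of $[m]$, $D\neq[m]$. Summing over the forests on $[m]$ with root set $D$, we have
\[
\sum\ \prod_{j\notin D}v_{\mathrm{parent}(j)}=\Bigl(\sum_{j\in D}v_j\Bigr)\Bigl(\sum_{j=1}^m v_j\Bigr)^{m-|D|-1}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:gumbel}]
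\emph{Coordinates.} The variables $\xi_{ij}=e^{-G_{ij}}$ are standard exponential. Given an assignment $\pi$, the \emph{roots} are the unused columns if $m>n$, and the single column $n$ if $m=n$. A \emph{certificate} consists of
\begin{itemize}
\item an assignment $\pi$ and a forest on $[m]$ with these roots; if $\pi(i)$ is not a root, its parent is denoted by $\sigma(i)$;
\item positive numbers $u_1,\dots,u_n,v_1,\dots,v_m$, with $v_j=1$ at the roots and, if $m>n$, with $v_j\le1$ for all $j$,
\end{itemize}
such that $\xi_{ij}\ge u_iv_j$ for all $i,j$, with equality for $j=\pi(i)$ and $j=\sigma(i)$.

Almost surely there is exactly one certificate. To construct it, let $\pi$ be the optimal assignment, which is a.s.\ unique. For $j\ne\pi(i)$ draw an arc from column $\pi(i)$ to column $j$, of length $G_{i,\pi(i)}-G_{ij}$. Moving rows along a cycle, or along a path to an unused column, lowers the value of the assignment by the length of that cycle or path. These lengths are therefore nonnegative. Almost surely no cycle has length zero, and distinct simple paths have distinct lengths. So the shortest paths to the root set are unique and form a forest. If $d(j)$ is the distance from $j$ to the root set, then $v_j=e^{-d(j)}$ and $u_i=\xi_{i,\pi(i)}/v_{\pi(i)}$ give a certificate.

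Conversely, given a certificate, every assignment $\pi'$ satisfies
\[
\prod_i\xi_{i,\pi'(i)}\ge\prod_iu_i\prod_{j=1}^mv_j=\prod_i\xi_{i,\pi(i)}=e^{-\sum_iG_{i,\pi(i)}},
\]
so $\pi$ is optimal. Multiplying the inequalities $\xi_{ij}\ge u_iv_j$ along paths shows that $-\log v_j=d(j)$ and that the forest consists of shortest paths. This proves uniqueness.

\emph{Integration.} Fix $\pi$ and the forest. The logarithms of the entries $\xi_{i,\pi(i)}$, $\xi_{i,\sigma(i)}$ are linear functions of the logarithms of the $u_i$ and of the non-root $v_j$. Ordered from the roots outwards, this map is triangular with unit diagonal. Each remaining entry exceeds $u_iv_j$ with probability $e^{-u_iv_j}$. Hence the certificate has density
\[
e^{-B\sum_iu_i}\prod_{i:\ \pi(i)\text{ not a root}}u_iv_{\sigma(i)},\qquad B=\sum_{j=1}^mv_j .
\]
Also $e^{t\M(G)}=\prod_i(u_iv_{\pi(i)})^{-t}$. Put $p=n+1-nt$.

Let $m>n$. By Lemma~\ref{lm:forest}, summation over forests gives the factor $(m-n)B^{n-1}$. Integration over $u$ gives $\Gamma(2-t)^nB^{-n(2-t)}$. Summing over $\pi$, we get
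\[
\E e^{t\M(G)}=\frac{m!\,(m-n)}{(m-n)!}\,\Gamma(2-t)^n\int_{(0,1]^n}\Bigl(m-n+\sum_{j=1}^nv_j\Bigr)^{-p}\prod_{j=1}^nv_j^{-t}\,dv.
\]
Now insert $B^{-p}=\Gamma(p)^{-1}\int_0^\infty z^{p-1}e^{-zB}dz$ and use $\int_0^1v^{-t}e^{-zv}dv=z^{t-1}F_1(t,z)$. The powers of $z$ cancel, and \eqref{eq:exact} follows.

Let $m=n$. Now the forests give $B^{n-2}$, and one row has no factor $u_i$ in the density. The same steps lead to
\[
\E e^{t\M(G)}=n!\,\Gamma(1-t)\Gamma(2-t)^{n-1}\int_{(0,\infty)^{n-1}}\Bigl(1+\sum_{j<n}v_j\Bigr)^{-p}\prod_{j<n}v_j^{-t}\,dv .
\]
This Dirichlet integral equals $\Gamma(1-t)^{n-1}\Gamma(2-t)/\Gamma(p)$, which again gives \eqref{eq:exact}.

\emph{Asymptotics.} Put $\theta_n=n/m$. Since $F_1(t,\theta_nx)=\theta_n^{1-t}F_{\theta_n}(t,x)$, formula \eqref{eq:exact} becomes
\begin{equation}\label{eq:three}
\E e^{t\M(W)}=\frac{m!}{(m-n)!\,m^n}\cdot\frac{n^{n(1-t)}\Gamma(2-t)^n}{\Gamma(n+1-nt)}\cdot Q_n,
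\qquad Q_n=\E F_{\theta_n}\Bigl(t,\frac{\xi}{n(1-\theta_n)}\Bigr)^n .
\end{equation}
We claim that $\frac1n\log Q_n\to\Psi_\theta(t)$. Let $\varphi_n(x)=F_{\theta_n}(t,x)e^{-(1-\theta_n)x}$. Monotonicity of $F_{\theta_n}$ in $x$ gives $Q_n\ge\varphi_n(x)^n$ for every $x$, which is the lower bound. If $\theta=1$, the upper bound follows from $Q_n\le(\theta_n^{t-1}\Gamma(1-t))^n$. If $\theta<1$, the functions $\varphi_n$ are eventually dominated by $x^{1-t}e^{-(1-\theta)x/2}/(1-t)$ and converge uniformly. Hence $Q_n\le n\int\varphi_n^n\le Cn(\sup\varphi_n)^{n-1}$, and the claim follows.

By Stirling's formula, the middle factor in \eqref{eq:three} has exponential rate $\log\Gamma(1-t)+t\log(1-t)-t+1$. The first factor does not depend on $t$, and taking $t=0$ shows that its rate is $-1-\Psi_\theta(0)$. This proves convergence to $\Lambda_\theta$.

\emph{The rate function.} For $\theta<1$ the supremum in $\Psi_\theta(t)$ is attained at the solution of
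\[
x\int_0^1v^{-t}e^{\theta x(1-v)}dv=\frac1{1-\theta}.
\]
The left side increases from $0$ to $\infty$ with positive derivative in $x$. By the implicit function theorem $\Psi_\theta$ is real analytic, and so is $\Psi_1(t)=\log\Gamma(1-t)$. At $t=0$ the maximizer $x_0$ satisfies $F_\theta(0,x_0)=1$, with $x_0=\infty$ if $\theta=1$. Thus $\Psi_\theta'(0)=-\int_0^{x_0}e^{-\theta y}\log y\,dy$, and the substitution $u=F_\theta(0,y)$ gives $\Lambda_\theta'(0)=\mu_\theta$.

As in \cite{LT22,Mo25}, $\M(W)$ is at most the sum of the row maxima, and at least the value obtained by letting the rows choose their best free column in turn. The first is a sum of $n$ independent Gumbel variables. The second is such a sum plus $\sum_{k=m-n+1}^m\log(k/m)\ge-n$. Therefore $|\Lambda_\theta(t)-\log\Gamma(1-t)|\le|t|$ for $t<1$, and the Laplace transform is infinite for $t\ge1$. Consequently $\Lambda_\theta$ is convex and analytic, tends to $\infty$ as $t\uparrow1$, and grows superlinearly as $t\to-\infty$. So $\Lambda_\theta'$ is an increasing bijection from $(-\infty,1)$ onto $\R$, and $I_\theta'$ is its inverse. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} completes the proof.
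\end{proof}

\section{Asymptotics of the tails}

From now on we write $I=I_\theta$ and $\mu=\mu_\theta$. The cost of having an entry of normalized size $y$ in a given row is
\[
h_m(y)=-\log\bigl(m\,\Prob(X\ge b_m+a_my)\bigr).
\]
For $r>\mu$ define
\begin{equation}\label{eq:K}
K_n(r)=\inf\Bigl\{nI(s)+\sum_{l=1}^kh_m(y_l):\ s\ge\mu,\ k\ge0,\ y_l\ge1,\ ns+\sum_{l=1}^ky_l\ge nr\Bigr\}.
\end{equation}

\begin{theorem}\label{th:main}
Assume \eqref{eq:G}, and let $m\ge n$, $n/m\to\theta$.
\begin{enumerate}
\item For $r<\mu$,
\[
\lim_{n\to\infty}\frac1n\log\Prob(Z_n\le r)=-I(r).
\]
\item For $r>\mu$ we have $K_n(r)\to\infty$, and for every $\delta\in(0,r-\mu)$,
\[
-(1+o(1))K_n(r+\delta)\le\log\Prob(Z_n\ge r)\le-(1-o(1))K_n(r-\delta).
\]
\end{enumerate}
\end{theorem}

Part 2 is informative also when $K_n(r)=o(n)$; see Example~\ref{ex:weibull}.

The proof rests on a coupling and four lemmas, all under the assumptions of the theorem. The function $V(x)=g(1-\exp(-e^{-x}))$ is nondecreasing, and $V(G_{ij})$ has the law of $X$. We may therefore assume that
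\[
Z_n=\frac{\M(Y)}n,\qquad Y_{ij}=f_m(W_{ij}),\qquad f_m(x)=\frac{V(x+\log m)-b_m}{a_m}.
\]
The density of $W_{ij}$ is at most $e^{-x}/m$, and
\begin{equation}\label{eq:tailW}
\tfrac12e^{-x}\le m\,\Prob(W_{ij}\ge x)\le e^{-x},\qquad x\ge0.
\end{equation}
Constants $C$ do not depend on $n$ or $m$. The first lemma collects standard bounds of Potter type.

\begin{lemma}\label{lm:potter}
As $m\to\infty$, we have $f_m(x)\to x$ and $h_m(x)\to x$ locally uniformly. Moreover, $h_m(f_m(x))\le x+1$ for $x\ge0$. For every $\varepsilon>0$ there is $C$ such that, for large $m$,
\[
|f_m(x)|\le Ce^{\varepsilon|x|}\quad(x\ge-\log m),\qquad \frac{1+|b_m|}{a_m}\le Cm^\varepsilon .
\]
\end{lemma}

\begin{proof}
The convergence in \eqref{eq:G} is locally uniform, since the functions are monotone and the limit is continuous. This gives the claim on $f_m$. The claim on $h_m$ follows because $m\Prob(W_{ij}\ge x)\to e^{-x}$. The inequality $h_m(f_m(x))\le x+1$ follows from \eqref{eq:tailW}.

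Let $d_j=V(j+1)-V(j)$ and $k=\lfloor\log m\rfloor$. Then $d_k\sim a_m\sim d_{k+1}$, so $d_{j+1}/d_j\to1$. Hence, for large $k$, we have $d_k\ge e^{-\varepsilon k/2}$ and $d_j\le Ce^{\varepsilon|j-k|/2}d_k$ for all $j\ge0$. Summing over $j$ gives the bound on $f_m$. The last bound follows from $b_m=V(0)-a_mf_m(-\log m)$.
\end{proof}

Choose $R=R_n\to\infty$, $R\le\log n$, so slowly that
\[
\eta_n=\sup_{|x|\le R^2}\bigl(|f_m(x)-x|+|h_m(x)-x|\bigr)\to0.
\]
Functions of matrices act entrywise, and sums without a range run over all cells. Put
\[
S_n=\frac{\M(W\wedge R)}n,\qquad T=\sum(W_{ij}-R)^+,\qquad N=\sum\one\{W_{ij}>R\}.
\]
An event is \emph{negligible} if $\frac1n\log$ of its probability tends to $-\infty$. For each fixed $\lambda>0$,
\begin{equation}\label{eq:N}
\E e^{\lambda N}\le\exp(ne^{\lambda-R})=e^{o(n)},\qquad \Prob(N=0)=\exp(-ne^{-R})=e^{-o(n)}.
\end{equation}
In particular, $\{N>n/8\}$ is negligible. We will use Harris' inequality \cite{H60}: two events that are both increasing, or both decreasing, in independent variables are nonnegatively correlated. Let $J(s)=I(s\vee\mu)$. This function is nondecreasing and $1$-Lipschitz.

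\begin{lemma}\label{lm:bulk}
For $0<t<1$,
\begin{equation}\label{eq:joint}
\E\exp\bigl(t(nJ(S_n)+T)\bigr)\le e^{o(n)}.
\end{equation}
Moreover, $\frac1n\log\Prob(S_n\le r)\to-I(r)$ for $r<\mu$, and $\frac1n\log\Prob(S_n\ge r)\to-I(r)$ for $r>\mu$.
\end{lemma}

\begin{proof}
Given $W\wedge R$, the $N$ positive terms of $T$ are independent, with tails at most $2e^{-x}$ by \eqref{eq:tailW}. So $\E(e^{tT}\mid W\wedge R)\le C^N$. Take $p>1$ with $pt<1$. Since $S_n\le\M(W)/n$, Theorem~\ref{th:gumbel} and Varadhan's lemma \cite[Theorem 4.3.1]{DZ} give $\E e^{ptnJ(S_n)}\le e^{o(n)}$. The moment condition of that lemma holds because $J(s)\le(s-\mu)^+$ and $\Lambda_\theta$ is finite on $(0,1)$. H\"older's inequality and \eqref{eq:N} now yield \eqref{eq:joint}.

The inequality $S_n\le\M(W)/n$ gives the lower bound for the left tail and the upper bound for the right tail. By Harris' inequality,
\[
\Prob(S_n\le r)\,\Prob(N=0)\le\Prob(S_n\le r,\,N=0)\le\Prob(\M(W)\le nr),
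\]
which settles the left tail. Finally, let $r>\mu$ and $\delta>0$. Since $\M(W)\le nS_n+T$, on the event $\{\M(W)\ge n(r+\delta),\ S_n<r\}$ we have
\[
J(S_n)+T/n\ge J(S_n)+(r-S_n)+\delta\ge I(r)+\delta .
\]
By \eqref{eq:joint}, with $t$ close to $1$, this event has probability at most $e^{-n(I(r)+\delta)+o(n)}$. But $I(r+\delta)<I(r)+\delta$, because $I'<1$. Hence $\Prob(S_n\ge r)\ge e^{-nI(r+\delta)-o(n)}$, and we let $\delta\to0$.
\end{proof}

A \emph{partial assignment} is a set of cells in distinct rows and distinct columns. The next lemma is what removes all assumptions on the left tail.

\begin{lemma}\label{lm:complete}
Let $\varphi$ be $f_m$ or the function $x\mapsto x\wedge R$, and let $\delta>0$. Outside a negligible event, every partial assignment $\tau$ satisfies
\[
\M(\varphi(W))\ge\sum_{(i,j)\in\tau}\varphi(W_{ij})-R(n-|\tau|)-\delta n .
\]
\end{lemma}

\begin{proof}
Fix $L\ge1$ and put $w_k=\log(2Ln^2/k^2)$ for $k\in[n]$. Choose $n$ disjoint groups of $\lfloor m/n\rfloor\ge m/(2n)$ columns each. For given $k$ rows and $k$ groups, the probability that all the corresponding entries of $W$ are below $-w_k$ is
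\[
\exp\bigl(-k^2\lfloor m/n\rfloor e^{w_k}/m\bigr)\le e^{-Ln}.
\]
So, with probability at least $1-4^ne^{-Ln}$, this happens for no $k$ and no such choice. We work on this event.

A partial assignment with $k$ free rows leaves at least $k$ groups untouched. It can therefore be extended by a cell with $W_{ij}\ge-w_k$. As long as $w_k\le\log m$, Lemma~\ref{lm:potter} with $\varepsilon=1/4$ shows that this cell has $\varphi(W_{ij})\ge-C_L\sqrt{n/k}$. Starting from $\tau$, we extend in this way while $w_k\le\log m$. The total loss is at most
\[
2C_L\sqrt{n(n-|\tau|)}\le R(n-|\tau|)+C_L^2n/R .
\]
If $m\ge2Ln^2$, the assignment is now complete. Otherwise at most $\sqrt{2Ln}$ rows remain free, and we proceed as follows.

Call a cell \emph{bad} if $\varphi(W_{ij})<-n^{1/4}$. Its probability $p_n$ of being bad tends to zero, since $m<2Ln^2$. Indeed, $\log m-n^{1/4}\to-\infty$, and $b_m-a_mn^{1/4}\to-\infty$ by Lemma~\ref{lm:potter}. The probability that some row has more than $m/8$ bad cells, or some column more than $n/8$, is at most $n2^mp_n^{m/8}+m2^np_n^{n/8}$. This event is negligible. We exclude it, together with $\{N>n/8\}$.

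Take a free row $i$. If it has a cell that is not bad in a free column, we add that cell. If not, then $m-n<m/8$, so row $i$ has fewer than $n/7$ bad cells. Take any free column $j$. For large $n$ the current partial assignment has more than $n/7+n/8+n/8$ cells. So it contains a cell $(i',j')$ such that $W_{i'j'}\le R$ and neither $(i,j')$ nor $(i',j)$ is bad. We replace $(i',j')$ by these two cells. In either case one more row is assigned, at a loss of at most $3n^{1/4}$. The remaining rows thus cost $O(n^{3/4})$ in total.

For large $n$ the asserted inequality therefore fails with probability at most $4^ne^{-Ln}$ plus that of a negligible event. Since $L$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{lm:compare}
Let $\delta>0$ and $T_1=\sum(W_{ij}-R)\one\{R<W_{ij}\le R^2\}$. Outside a negligible event,
\begin{equation}\label{eq:up}
nZ_n\le nS_n+T_1+\sum Y_{ij}\one\{W_{ij}>R^2\}+\delta n,
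\end{equation}
and for every partial assignment $\alpha$, including the empty one,
\begin{equation}\label{eq:low}
nZ_n\ge nS_n+\sum_{(i,j)\in\alpha}Y_{ij}-3R|\alpha|-\delta n .
\end{equation}
\end{lemma}

\begin{proof}
Take an optimal assignment for $Y$, and let $\tau$ consist of its cells with $W_{ij}\ge-R$. Its other cells have $Y_{ij}\le-R+\eta_n$. Hence
\[
nZ_n\le\sum_{(i,j)\in\tau}(W_{ij}\wedge R)-R(n-|\tau|)+T_1+\sum Y_{ij}\one\{W_{ij}>R^2\}+n\eta_n .
\]
Lemma~\ref{lm:complete} with $\varphi(x)=x\wedge R$ gives \eqref{eq:up}.

Now take an optimal assignment for $W\wedge R$. Delete its cells that share a row or column with $\alpha$; there are at most $2|\alpha|$ of them. Next delete the remaining cells with $W_{ij}<-R$, say $q$ of them, and add $\alpha$. The resulting partial assignment $\tau$ satisfies $n-|\tau|\le q+|\alpha|$ and
\[
\sum_{(i,j)\in\tau}Y_{ij}\ge nS_n-2R|\alpha|+Rq-n\eta_n+\sum_{(i,j)\in\alpha}Y_{ij}.
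\]
Lemma~\ref{lm:complete} with $\varphi=f_m$ gives \eqref{eq:low}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Left tail.} Outside a negligible event, $Z_n\ge S_n-\delta$ by \eqref{eq:low}, and $Z_n\le S_n+\delta$ on $\{N=0\}$ by \eqref{eq:up}. By Harris' inequality, up to the probability of a negligible event,
\[
\Prob(S_n\le r-\delta)\,\Prob(N=0)\le\Prob(Z_n\le r)\le\Prob(S_n\le r+\delta).
\]
Part 1 follows from Lemma~\ref{lm:bulk} and \eqref{eq:N} as $\delta\to0$.

\emph{Size of $K_n$.} Clearly $K_n(r)\le nI(r)$. For any admissible choice in \eqref{eq:K}, either $s\ge(r+\mu)/2$, or $k\ge\sqrt n$, or some $y_l\ge\sqrt n(r-\mu)/2$. Since $h_m$ is nondecreasing and converges to the identity, $K_n(r)\to\infty$. It suffices to prove the bounds of part 2 along subsequences on which the relevant ratio $K_n/n$ converges.

\emph{Right tail, upper bound.} Put $\kappa_n=K_n(r-\delta)$ and fix $t\in(0,1)$.

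Suppose first that $\kappa_n/n$ has a positive limit. If $Z_n\ge r$ and \eqref{eq:up} holds, then $s=(S_n+T_1/n)\vee\mu$ and the entries $Y_{ij}$ with $W_{ij}>R^2$ are admissible for $K_n(r-\delta)$. By Lemma~\ref{lm:potter},
\[
\kappa_n\le nJ(S_n)+T_1+\sum(W_{ij}+1)\one\{W_{ij}>R^2\}\le\frac{R^2+1}{R^2-R}\bigl(nJ(S_n)+T\bigr).
\]
By \eqref{eq:joint}, $\Prob(Z_n\ge r)\le e^{-(t-o(1))\kappa_n}$.

Suppose now that $\rho=n/\kappa_n\to\infty$. Events of exponentially small probability in $n$ can then be ignored. By Lemmas~\ref{lm:bulk} and~\ref{lm:compare}, we may assume that $S_n\le\mu+\delta/4$, that $T\le\delta n/4$, and that \eqref{eq:up} holds with $\delta/4$. Put
\begin{gather*}
w=\max\Bigl\{R^2,\frac{2\log\rho}{1-t}\Bigr\},\\
U_1=\sum Y_{ij}\one\{R^2<W_{ij}\le w\},\qquad U_2=\sum(W_{ij}+1)\one\{W_{ij}>w\}.
\end{gather*}
By Lemma~\ref{lm:potter}, the terms of $U_1$ lie in $[0,\sqrt\rho]$ for large $n$, and $\E U_1\le Cn\int_{R^2}^\infty e^{-x/2}dx=o(n)$. Using $e^x\le1+2x$ on $[0,1]$, we obtain
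\[
\Prob(U_1>\delta n/4)\le\exp\Bigl(-\frac{\delta n/4-2\E U_1}{\sqrt\rho}\Bigr)=\exp\bigl(-(\delta/4-o(1))\kappa_n\sqrt\rho\bigr).
\]
If $U_1\le\delta n/4$ and $Z_n\ge r$, then $s=\mu$ and the entries $Y_{ij}$ with $W_{ij}>w$ are admissible for $K_n(r-\delta)$. Thus $U_2\ge\kappa_n$. On the other hand,
\[
\E e^{tU_2}\le\exp\Bigl(n\int_w^\infty e^{t(x+1)-x}dx\Bigr)\le\exp(Cn/\rho^2)=e^{o(\kappa_n)}.
\]
So again $\Prob(Z_n\ge r)\le e^{-(t-o(1))\kappa_n}$. In both cases we let $t\uparrow1$.

\emph{Right tail, lower bound.} Now put $\kappa_n=K_n(r+\delta)$, and take an admissible choice of cost at most $\kappa_n+1$. Let $nx$ be the sum of those $y_l$ that do not exceed $R^2$, and denote the others by $y_1,\dots,y_k$. Then
\begin{equation}\label{eq:cost}
nI(s)+(1-\eta_n)nx+\sum_{l=1}^kh_m(y_l)\le\kappa_n+1,\qquad h_m(y_l)\ge R^2-\eta_n .
\end{equation}
Hence $k=O(\kappa_n/R^2)$ and $x=O(\kappa_n/n)$, and $s$ is bounded. We may assume that $s$ and $x$ converge as $n\to\infty$.

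Let $A_1=\{S_n\ge s+x-\delta/2\}$. If $\kappa_n=o(n)$, then $s+x\to\mu$, so $\Prob(A_1)\to1$ by Lemma~\ref{lm:bulk}. Otherwise the same lemma gives $\log\Prob(A_1)\ge-nI(s+x)-o(n)$. In both cases
\[
\log\Prob(A_1)\ge-nI(s)-nx-o(\kappa_n).
\]
Let $A_2$ be the event that $Y_{l,j_l}\ge y_l$ for $l=1,\dots,k$ and some distinct columns $j_1,\dots,j_k$. Choose these columns row by row. At least $m/2$ columns are available at each step, so
\[
\Prob(A_2)\ge\prod_{l=1}^k\Bigl(1-\exp\bigl(-\tfrac12e^{-h_m(y_l)}\bigr)\Bigr)\ge4^{-k}\exp\Bigl(-\sum_{l=1}^kh_m(y_l)\Bigr).
\]
Both events are increasing in $W$. Harris' inequality and \eqref{eq:cost} give $\Prob(A_1\cap A_2)\ge e^{-(1+o(1))\kappa_n}$. On $A_1\cap A_2$, apply \eqref{eq:low} with $\delta/4$ and $\alpha=\{(l,j_l):l\le k\}$. Since $Rk=o(n)$, it yields $Z_n\ge r+\delta/4-o(1)$ outside a negligible event. As $\kappa_n=O(n)$, this event does not affect the bound.
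\end{proof}

\section{Large deviation principle}

\begin{theorem}\label{th:ldp}
Assume \eqref{eq:G}, and let $m\ge n$, $n/m\to\theta$. Then $Z_n$ satisfies the large deviation principle with speed $n$ and rate function $I_\theta$ if and only if
\begin{equation}\label{eq:U}
\liminf_{n\to\infty}\ \inf_{1\le y\le Cn}\frac{h_m(y)}y\ge1\qquad\text{for every }C>0.
\end{equation}
Condition \eqref{eq:U} holds for every sequence $m(n)\ge n$ in each of the following cases:
\begin{enumerate}
\item the right tail of $X$ is of exponential type;
\item $\Prob(X\ge x)$ is log-concave on a half-line $[x_0,\infty)$ with $\Prob(X>x_0)>0$, as for Gaussian $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $r>\mu$. In \eqref{eq:K} we may assume that $y_l\le n(r-\mu)$ for all $l$. By \eqref{eq:U} and $I'<1$, every such choice costs at least
\[
nI(s)+(1-o(1))\,n(r-s)^+\ge(1-o(1))\,nI(r).
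\]
So $K_n(r)\sim nI(r)$, and Theorem~\ref{th:main} shows that both tails have rate $I$. Since $I$ is continuous, and strictly monotone and unbounded on each side of $\mu$, the large deviation principle follows.

\emph{Necessity.} Suppose that $h_m(y_n)\le(1-\varepsilon)y_n$ and $1\le y_n\le Cn$ along a subsequence. The sum of $\lceil n/y_n\rceil$ copies of $y_n$ equals $nx_n$ with $1\le x_n\le C+1$. Choose $r$ with $r-C-1>\mu$ and $I'(r-C-1)\ge1-\varepsilon/2$. Then
\[
K_n(r)/n\le I(r-x_n)+(1-\varepsilon)x_n\le I(r)-\varepsilon/2 .
\]
By Theorem~\ref{th:main}, $\limsup\frac1n\log\Prob(Z_n\ge r-\delta)\ge-I(r)+\varepsilon/2$ for all small $\delta>0$. For small enough $\delta$ this exceeds $-I(r-\delta)$, so the principle fails.

\emph{The two cases.} In case 1, the increments $d_j$ from the proof of Lemma~\ref{lm:potter} tend to $c$. Hence, for any $\varepsilon>0$ and large $m$, we have $f_m(x)\le(1+\varepsilon)(x+3)$ for all $x\ge0$. By \eqref{eq:tailW}, $h_m(y)\ge y/(1+\varepsilon)-3$ whenever the right side is positive. Together with the locally uniform convergence of $h_m$, this gives \eqref{eq:U}. In case 2, $h_m$ is convex on $[0,\infty)$ for large $m$. Since $h_m(0)\to0$ and $h_m(1)\to1$, we get $h_m(y)\ge(1-o(1))y$ uniformly in $y\ge1$.
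\end{proof}

For heavier tails, the speed of upper deviations depends on the shape of the matrix.

\begin{example}\label{ex:weibull}
Let $\Prob(X\ge x)=\exp(-x^\beta)$ for $x\ge0$, where $0<\beta<1$. Then \eqref{eq:G} holds with $a_m=\beta^{-1}(\log m)^{1/\beta-1}$, and
\[
h_m(y)=\Bigl[\Bigl(1+\frac y{\beta\log m}\Bigr)^\beta-1\Bigr]\log m,\qquad y\ge0 .
\]
This function is concave and vanishes at zero, so it is subadditive. Therefore
\[
K_n(r)=\min_{\mu\le s\le r}\{nI(s)+h_m(n(r-s))\}+O(1).
\]
Letting $\delta\to0$ in Theorem~\ref{th:main}, we find three regimes for $r>\mu$.
\begin{enumerate}
\item If $\log m=o(n)$, then $\log\Prob(Z_n\ge r)\sim-\bigl(n(r-\mu)/\beta\bigr)^\beta(\log m)^{1-\beta}$.
\item If $\log m\sim\lambda n$ with $0<\lambda<\infty$, then
\[
\frac1n\log\Prob(Z_n\ge r)\to-\min_{\gamma\le s\le r}\Bigl\{I_0(s)+\lambda\Bigl(1+\frac{r-s}{\beta\lambda}\Bigr)^\beta-\lambda\Bigr\}.
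\]
\item If $(\log m)/n\to\infty$, then \eqref{eq:U} holds and the rate is $I_0(r)$.
\end{enumerate}
\end{example}

\section{Law of large numbers and the expectation}

\begin{theorem}\label{th:mean}
Assume \eqref{eq:G}, and let $m\ge n$, $n/m\to\theta$. Then $Z_n\to\mu_\theta$ in probability. If also $\E X^-<\infty$, the convergence holds in $L^1$, and
\[
\E\M_{n,m}=n\,g(1/m)+n\,a_m\bigl(\mu_\theta+o(1)\bigr).
\]
\end{theorem}

\begin{proof}
Convergence in probability is contained in Theorem~\ref{th:main}. It remains to check uniform integrability.

\emph{Positive part.} Bounding by the row maxima, we see that $Z_n^+$ is at most an average of $n$ copies of $f_m(G_{11})^+\le Ce^{|G_{11}|/4}$. So it is bounded in $L^2$.

\emph{Negative part.} The greedy algorithm gives $Z_n^-\le\frac1n\sum_{k=m-n+1}^m\zeta_k$. Here $\zeta_k=f_m(H_k-\log m)^-$, and $H_k$ is a maximum of $k$ independent Gumbel variables, distributed as $G_{11}+\log k$. By Lemma~\ref{lm:potter}, the $L^2$ norm of $\zeta_k\one\{H_k\ge0\}$ is at most $C(m/k)^{1/4}$. The average of these norms is bounded, because $(m-n+j)/m\ge j/n$ for $j\in[n]$. On $\{H_k<0\}$, we bound the maximum below by the first of the $k$ variables and use that the others are negative. This gives
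\[
\E\,\zeta_k\one\{H_k<0\}\le e^{1-k}\,\frac{|b_m|+\E X^-}{a_m}\le C\sqrt m\,e^{-k}.
\]
The average of these terms is at most $C\sqrt m\,e^{-(m-n)}/n$, which tends to zero.
\end{proof}

For example, a square matrix of standard Gaussian entries satisfies
\[
\E\M_{n,n}=n\,g(1/n)+(2\gamma-1+o(1))\frac n{\sqrt{2\log n}} .
\]

\section{Conclusion}

In the Gumbel domain, lower deviations of the normalized maximum depend only on the limiting aspect ratio of the matrix. Upper deviations share this property exactly when \eqref{eq:U} holds, and otherwise they are described by \eqref{eq:K}. The first-order results of \cite{LT22,Mo25} also cover slowly varying quantile functions that violate \eqref{eq:G}; we make no claim about that case.

\begin{thebibliography}{99}
\bibitem{Al01} D.~Aldous, The $\zeta(2)$ limit in the random assignment problem, \emph{Random Structures Algorithms} 18 (2001), 381--418.
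\bibitem{BM97} J.~Boutet de Monvel, O.~C.~Martin, Mean field and corrections for the Euclidean minimum matching problem, arXiv:cond-mat/9701182 (1997).
\bibitem{BKLP} F.~Brosset, T.~Klein, A.~Lagnoux, P.~Petit, Large deviations at the transition for sums of Weibull-like random variables, arXiv:2007.08164 (2020).
\bibitem{DZ} A.~Dembo, O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.
\bibitem{HF06} L.~de Haan, A.~Ferreira, \emph{Extreme Value Theory: An Introduction}, Springer, 2006.
\bibitem{H60} T.~E.~Harris, A lower bound for the critical probability in a certain percolation process, \emph{Proc. Cambridge Philos. Soc.} 56 (1960), 13--20.
\bibitem{LT22} M.~Lifshits, A.~Tadevosian, On the maximum of random assignment process, arXiv:2201.11390 (2022).
\bibitem{MPS19} E.~M.~Malatesta, G.~Parisi, G.~Sicuro, Fluctuations in the random-link matching problem, arXiv:1905.08529 (2019).
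\bibitem{M26} G.~Mordant, A central limit theorem for the random assignment problem, arXiv:2608.05123 (2026).
\bibitem{MS21} G.~Mordant, J.~Segers, Maxima and near-maxima of a Gaussian random assignment field, arXiv:2004.14722 (2020).
\bibitem{Mo25} T.~D.~Moskalenko, On the properties of the maximum of a random assignment process, arXiv:2509.17067 (2025).
\bibitem{P02} J.~Pitman, Forest volume decompositions and Abel--Cayley--Hurwitz multinomial expansions, \emph{J. Combin. Theory Ser. A} 98 (2002), 175--191.
\bibitem{W26} J.~W\"astlund, Moment generating functions in combinatorial optimization: Bipartite matching, arXiv:2602.07563 (2026).
\end{thebibliography}

\end{document}
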